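# THE BEST RANK-1 APPROXIMATION OF A SYMMETRIC TENSOR: A PROOF BY ONE CONVEX COMBINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the classical theorem that a real symmetric tensor, of any order and dimension, has a symmetric best rank-1 approximation in the Frobenius norm. The tensor acts as a linear functional on products of unit linear forms. By the formula for a difference of two squares, such a product is a proper convex combination of two others unless it is a power up to sign. The functional is therefore maximized at a signed power. The same argument gives the known analogue of the theorem for the nuclear norm of a real symmetric tensor.

**Key words.** symmetric tensor, best rank-1 approximation, Banach's theorem, extreme point

**AMS subject classifications.** 15A69, 52A20, 90C26

## 1. Introduction

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a real tensor of order $m\ge 2$, with each index running from $1$ to $n$. It is *symmetric* if permuting the indices does not change its entries. For $x^{(1)},\dots,x^{(m)}\in\mathbb R^n$, put

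$$\mathcal A x^{(1)}\cdots x^{(m)}=\sum_{i_1,\dots,i_m}a_{i_1\cdots i_m}x^{(1)}_{i_1}\cdots x^{(m)}_{i_m},$$

and write $\mathcal Ax^m$ when all the vectors equal $x$.

A *best rank-1 approximation* of $\mathcal A$ is a tensor $\tau\,x^{(1)}\otimes\cdots\otimes x^{(m)}$ nearest to $\mathcal A$ in the Frobenius norm. A *best symmetric rank-1 approximation* is a nearest tensor of the form $\tau\,x^{\otimes m}$. For unit vectors and $a=\mathcal Ax^{(1)}\cdots x^{(m)}$, we have

$$\|\mathcal A-\tau\,x^{(1)}\otimes\cdots\otimes x^{(m)}\|_F^2=\|\mathcal A\|_F^2-a^2+(\tau-a)^2 .$$

So the two least squared errors are $\|\mathcal A\|_F^2-\lambda^2$ and $\|\mathcal A\|_F^2-\mu^2$, where

$$\lambda=\max\big\{|\mathcal Ax^{(1)}\cdots x^{(m)}| : \|x^{(1)}\|=\cdots=\|x^{(m)}\|=1\big\},\tag{1}$$

$$\mu=\max\big\{|\mathcal Ax^m| : \|x\|=1\big\}.\tag{2}$$

Zhang, Ling, and Qi [17, Theorem 2.1] proved that $\lambda=\mu$ for every symmetric $\mathcal A$, as conjectured in [12]. They use induction on $m$, separate arguments for even and odd orders, and an iteration that may be infinite. Other proofs in the tensor literature are due to Chen, He, Li, and Zhang [4] and to Friedland [5].

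As a statement about multilinear forms, the result is much older. It is usually named after Banach [1], and Waterhouse [16] traces it to Kellogg [10] and to van der Corput and Schaake [15]. Hörmander [7] approached it through Grace's theorem, and Pappas, Sarantopoulos, and Tonge [11] gave a constructive proof.

The shortest proofs known to us are *exchange arguments*, such as the one in Bochnak and Siciak [2]. One first shows that two vectors of an optimal solution of (1) can be replaced by two copies of their normalized sum. One then shows that these exchanges lead to equal vectors. The first step comes from polarization and the parallelogram law, as in [3, Lemma 2.1], or from the optimality conditions, as in [8, Lemma 4] and [17].

In this paper, we borrow the polarization identity from these arguments and apply it to products of linear forms instead of values of $\mathcal A$. It then says that a product with two nonparallel factors is not an extreme point, and the theorem follows at once.

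The convex hulls involved are familiar unit balls of tensor norms [9, Remark 3.7]. The extreme points of the hull of the signed powers were studied in [14], and Friedland and Lim [6, section 5] used Banach's theorem to identify that hull with the nuclear norm ball of symmetric tensors. We argue in the opposite direction. We have not seen this route in the literature; the theorem and the identity are classical.

Section 2 contains the statement, the proof, a comparison with exchange arguments, and an application. A final remark treats general Hilbert spaces.

We use the following notation. The space of real homogeneous polynomials of degree $m$ in $t_1,\dots,t_n$ is $H$. For $x\in\mathbb R^n$, let $\ell_x=x_1t_1+\cdots+x_nt_n$. A point of a set $K\subset H$ is *extreme* if it does not lie strictly between two distinct points of $K$.

## 2. The best rank-1 approximation of a symmetric tensor

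The result to be proved is the following.

**THEOREM 2.1.** *Let $\mathcal A$ be a real symmetric tensor of order $m\ge2$ and dimension $n\ge1$. Then* (1) *has an optimal solution with $x^{(1)}=\cdots=x^{(m)}$. Consequently $\lambda=\mu$, and every best symmetric rank-1 approximation of $\mathcal A$ is a best rank-1 approximation.*

The proof uses one textbook fact: *a linear functional on a nonempty compact subset of a Euclidean space attains its maximum at an extreme point.* Indeed, take a maximizer of greatest length. If it lay strictly between two distinct points of the set, both would be maximizers, and one of them would be longer.

### 2.1. Proof of the theorem

Consider the compact set

$$K=\{\ell_{x^{(1)}}\cdots\ell_{x^{(m)}} : \|x^{(1)}\|=\cdots=\|x^{(m)}\|=1\}\subset H,$$

and note that $K=-K$. Since $\mathcal A$ is symmetric, the rule $L(t_{i_1}\cdots t_{i_m})=a_{i_1\cdots i_m}$ defines a linear functional on $H$. Expanding the product gives

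$$L(\ell_{x^{(1)}}\cdots\ell_{x^{(m)}})=\mathcal Ax^{(1)}\cdots x^{(m)}.$$

Hence $\lambda=\max_K L=L(P)$ for some extreme point $P$ of $K$.

Suppose that two of the unit vectors defining $P$, say $x$ and $y$, satisfy $y\ne\pm x$. Write $P=\ell_x\ell_yR$, where $R$ is the product of the other factors. Write $x+y=2cu$ and $x-y=2sv$, with unit vectors $u,v$ and $c,s>0$. The parallelogram law gives $c^2+s^2=1$, and

$$P=(c\ell_u+s\ell_v)(c\ell_u-s\ell_v)R=c^2\,(\ell_u^2R)+s^2\,(-\ell_v^2R).\tag{3}$$

Both $\ell_u^2R$ and $-\ell_v^2R$ lie in $K$. They are distinct, since their difference $(\ell_u^2+\ell_v^2)R$ is a product of nonzero polynomials. This contradicts the extremality of $P$.

Thus $P=\pm\ell_x^m$ for a unit vector $x$, and $|\mathcal Ax^m|=\lambda$. $\square$

*Remark 2.1.* Let $\mathcal A=\operatorname{diag}(1,-1)$. Every pair $(c,s)^\top,(c,-s)^\top$ with $c^2+s^2=1$ solves (1), so optimal solutions need not be symmetric. The corresponding products $c^2t_1^2-s^2t_2^2$ fill the segment from $t_1^2$ to $-t_2^2$. The proof selects an endpoint.

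### 2.2. Comparison with exchange arguments

An exchange proof must establish two things about the problem.

1. *An exchange preserves optimality.* This uses the optimality conditions or an equality case of an inequality, together with some provision for opposite vectors.
2. *The exchanges make progress*, although equalizing one pair can separate another. In [17], this is the purpose of the induction, the parity cases, and the angle-halving iteration. The short argument in [2], which we describe from memory, chooses an auxiliary direction and adjusts the signs of the vectors. It then maximizes the sum of their components in that direction over a suitable set of optimal solutions, and checks that an exchange would increase this sum.

Identity (3) takes the place of both steps. The exchange proofs keep only the normalized sum $u$. Keeping the normalized difference $v$ as well exhibits $P$ as an average, and then no measure of progress has to be designed or estimated. The only tie-breaking is inside the textbook fact, where any Euclidean norm will do and no length is ever computed. Signs need no attention because $K=-K$.

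The price is the passage from tuples of vectors to polynomials. After that, the only thing to verify is (3), which does not involve $\mathcal A$.

### 2.3. An application: symmetric decompositions of least weight

Because (3) does not involve $\mathcal A$, it also gives the real case of a theorem of Friedland and Lim [6, section 5] without a duality argument. We use Minkowski's theorem that a compact convex set in a finite-dimensional real space is the convex hull of its extreme points [13, Corollary 18.5.1].

**THEOREM 2.2.** *Suppose that a real symmetric tensor $\mathcal A$ is a finite sum $\sum_j\tau_j\,x^{(j,1)}\otimes\cdots\otimes x^{(j,m)}$, with real coefficients and real unit vectors. Then it is also a finite sum $\sum_k\sigma_k\,(y^{(k)})^{\otimes m}$, with real coefficients and real unit vectors, such that $\sum_k|\sigma_k|\le\sum_j|\tau_j|$.*

*Proof.* The convex hull of $K$ is compact, and its extreme points are extreme points of $K$. By (3), they are of the form $\pm\ell_y^m$ with $\|y\|=1$. So every element of $K$ is a convex combination of such signed powers. It follows that

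$$\mathcal At^m=\sum_j\tau_j\,\ell_{x^{(j,1)}}\cdots\ell_{x^{(j,m)}}=\sum_k\sigma_k\,\ell_{y^{(k)}}^m$$

with $\sum_k|\sigma_k|\le\sum_j|\tau_j|$. A symmetric tensor is determined by its polynomial $\mathcal At^m$, so $\mathcal A=\sum_k\sigma_k(y^{(k)})^{\otimes m}$. $\square$

**Final remark.** Theorem 2.1 implies the general form of Banach's theorem. Let $T$ be a symmetric $m$-linear form on a real or complex Hilbert space, and let $x^{(1)},\dots,x^{(m)}$ be unit vectors. Choose a scalar $\omega$ with $|\omega|=1$ and $\omega T(x^{(1)},\dots,x^{(m)})\ge0$. Apply the theorem to $\operatorname{Re}(\omega T)$ on the real span of these vectors, with the real part of the inner product. This gives a unit vector $x$ such that $|T(x^{(1)},\dots,x^{(m)})|\le|T(x,\dots,x)|$.

## References

[1] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938), pp. 36–44.

[2] J. Bochnak and J. Siciak, *Polynomials and multilinear mappings in topological vector spaces*, Studia Math., 39 (1971), pp. 59–76.

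[3] D. Carando and J. T. Rodríguez, *Symmetric multilinear forms on Hilbert spaces: Where do they attain their norm?*, Linear Algebra Appl., 563 (2019), pp. 178–192.

[4] B. Chen, S. He, Z. Li, and S. Zhang, *Maximum block improvement and polynomial optimization*, SIAM J. Optim., 22 (2012), pp. 87–107.

[5] S. Friedland, *Best rank one approximation of real symmetric tensors can be chosen symmetric*, Front. Math. China, 8 (2013), pp. 19–40.

[6] S. Friedland and L.-H. Lim, *Nuclear norm of higher-order tensors*, Math. Comp., 87 (2018), pp. 1255–1281.

[7] L. Hörmander, *On a theorem of Grace*, Math. Scand., 2 (1954), pp. 55–64.

[8] R. Hübener, M. Kleinmann, T.-C. Wei, C. González-Guillén, and O. Gühne, *Geometric measure of entanglement for symmetric states*, Phys. Rev. A, 80 (2009), 032324.

[9] S. Janson, *Tensor norms on ordered normed spaces, polarization constants, and exchangeable distributions*, arXiv:1811.02450, 2018.

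[10] O. D. Kellogg, *On bounded polynomials in several variables*, Math. Z., 27 (1928), pp. 55–64.

[11] A. Pappas, Y. Sarantopoulos, and A. Tonge, *Norm attaining polynomials*, Bull. London Math. Soc., 39 (2007), pp. 255–264.

[12] L. Qi, *The best rank-one approximation ratio of a tensor space*, SIAM J. Matrix Anal. Appl., 32 (2011), pp. 430–442.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[14] R. A. Ryan and B. Turett, *Geometry of spaces of polynomials*, J. Math. Anal. Appl., 221 (1998), pp. 698–711.

[15] J. G. van der Corput and G. Schaake, *Ungleichungen für Polynome und trigonometrische Polynome*, Compositio Math., 2 (1935), pp. 321–361.

[16] W. C. Waterhouse, *The absolute-value estimate for symmetric multilinear forms*, Linear Algebra Appl., 128 (1990), pp. 97–105.

[17] X. Zhang, C. Ling, and L. Qi, *The best rank-1 approximation of a symmetric tensor and related spherical optimization problems*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 806–821.
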